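\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[height=9.5in,width=7in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cory}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defn}[theo]{Definition}
\numberwithin{equation}{section}
\newcommand{\Proof}{\noindent{\bf Proof: }}
\newcommand{\Remark}{\medskip\noindent{\bf Remark: }}
\newcommand{\QED}{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Arg}{Arg}

\begin{document}
\title{Spectra of Tridiagonal Matrices with Arbitrary Corner Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We locate every eigenvalue of the $n\times n$ matrix with ones next to the diagonal and arbitrary complex $m\times m$ blocks in its four corners. For fixed blocks and large $n$, at most $4m-2$ eigenvalues are \emph{special}, and we find them with exponentially small error. The others are given by closed formulas up to $O(n^{-2})$, which can be refined to any order. No nondegeneracy is assumed. This extends a theorem of Veerman, Hammond and Baldivieso, which has four boundary parameters and excludes zeros and poles of an auxiliary function on the unit circle. Near such points the eigenvalues are described by the Lambert function, and can lie at a distance of order $(\log n)/n$ from $[-2,2]$.

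We also give estimates with absolute constants, valid for all $n>2m$ and all blocks, for all but $O(m\min\{m,\log n\})$ eigenvalues. As an application, we characterize the fixed boundary conditions whose leading eigenvalues agree with the periodic ones up to $O(n^{-2})$, and up to $o(n^{-2})$.
\end{abstract}

\section{Introduction}

Let $M$ be a complex $2m\times2m$ matrix with $m\times m$ blocks $M_{ij}$. For $n>2m$, the subject of this paper is the $n\times n$ matrix
\begin{equation}\label{eq:A}
A=\begin{pmatrix}M_{11}&*&M_{12}\\ *&T_{n-2m}&*\\ M_{21}&*&M_{22}\end{pmatrix}.
\end{equation}
Here $T_L$ is the $L\times L$ matrix with ones next to the diagonal and zeros elsewhere. Each starred block has a single nonzero entry, a $1$ next to the main diagonal of $A$. Thus $A$ describes a chain with nearest neighbor coupling. The boundary condition $M$ involves $m$ sites at each end, and may couple the two ends. Dirichlet, Neumann, periodic and absorbing conditions are all of this kind. Appendix 1 treats other constant diagonals.

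Veerman, Hammond and Baldivieso \cite{VHB} studied the case where $A$ is tridiagonal and only its first and last rows differ from those of $T_n$. Their main result (Corollary 5.1 there) divides the spectrum into at most four special eigenvalues, found with exponentially small error, and regular eigenvalues, found up to $O(n^{-2})$. It assumes that a rational function built from the boundary parameters has no zero or pole on the unit circle. The assumption already fails when the first diagonal entry of $T_n$ is replaced by $i$, and then their formula fails too (Section \ref{sec:main}).

Characteristic equations for perturbed corners are known in considerable generality \cite{YC,CAOV}. Grudsky, Maximenko and Soto-Gonz\'alez obtained asymptotic formulas for all the eigenvalues of several one-parameter families with coupled ends \cite{GMS1,GMS2,GMS3}. With Bernardin \cite{BGMS}, they reached $O(n^{-3})$ for a skew-symmetric matrix perturbed by one complex diagonal entry of modulus less than $1$, leaving modulus at least $1$ for later work. Koekenbier and Schulz-Baldes \cite{KS} treat block Toeplitz matrices under nondegeneracy assumptions, and find the limit of the spectrum as a set. Imaginary parts of order $1/n$ caused by local defects are also studied in physics \cite{LWSW}.

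Our main result, Theorem \ref{thm:main}, determines all the eigenvalues of $A$, to any order in $1/n$, for every fixed $M$. Its constants depend on $M$. Theorem \ref{thm:uniform} has absolute constants, so there $M$ and $m$ may vary with $n$, at the price of $O(m\min\{m,\log n\})$ exceptional eigenvalues. Theorem \ref{thm:periodic} answers, for fixed $M$, the question in \cite[Section 7]{VHB} of when periodic boundary conditions predict the leading eigenvalues. We do not study eigenvectors.

Several of the ideas are borrowed. The associated polynomial, the division into regular and special roots, and the use of contractions and Rouch\'e's theorem come from \cite{VHB}. The phase equation is that of the simple-loop method \cite{BBGM}. Logarithmic chains of zeros are classical for exponential polynomials \cite{BC}, and Simon \cite{Simon} analyzed equations like $z^n=g(z)$ for orthogonal polynomials. Counting zeros in sectors independently of the coefficients goes back to work such as \cite{Hayman}, and comparing dominant terms to \cite{Ostrowski}. Our proofs use only standard complex analysis.

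Section \ref{sec:H} defines the associated polynomial. Sections \ref{sec:regular} and \ref{sec:special} locate its regular and special roots, and Section \ref{sec:main} states the result for $A$. Section \ref{sec:uniform} contains the uniform estimates, and Section \ref{sec:app} the application.

\section{The Associated Polynomial}\label{sec:H}

\begin{defn}
Let $\Pi$ be the $2m\times2m$ diagonal matrix with ones in positions $m$ and $m+1$ and zeros elsewhere. The \underline{auxiliary polynomials} are
\[
p(z)=\det\big((1+z^2)I-zM-z^2\Pi\big),\qquad
s(\lambda)=-\adj(\lambda I-M)_{m,m+1}-\adj(\lambda I-M)_{m+1,m}.
\]
With $z=e^{i\theta}$, put
\[
a(\theta)=z\,p(1/z),\qquad b(\theta)=(z-1/z)\,s(z+1/z),\qquad c(\theta)=-p(z)/z,\qquad \Delta=b^2-4ac .
\]
The trigonometric polynomial \underline{associated to $A$} is
$H(\theta)=a(\theta)e^{2in\theta}+b(\theta)e^{in\theta}+c(\theta)$.
\end{defn}

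The polynomials $p$ and $s$ do not depend on $n$. We have $p(0)=1$, $\deg p\le4m-2$ and $\deg s\le2m-2$. Also $c(\theta)=-a(-\theta)$, and $b$ is odd. If $M_{12}=M_{21}=0$, then $s\equiv0$.

\Remark The matrices of \cite{VHB} have first row $(-b_0,1-b_1,0,\dots)$ and last row $(\dots,0,1-c_{-1},-c_0)$. For them $m=2$, $s\equiv0$ and $p(z)=(1+b_0z+b_1z^2)(1+c_0z+c_{-1}z^2)$, which is the auxiliary polynomial of that paper.

\begin{prop}\label{prop:char}
We have $H(\theta)=2i\,e^{in\theta}\sin\theta\,\det(2\cos\theta\,I-A)$. Hence, if the eigenvalues of $A$ are $2\cos\vartheta_1,\dots,2\cos\vartheta_n$, the roots of $H$ modulo $2\pi$, with multiplicity, are $0,\pi,\pm\vartheta_1,\dots,\pm\vartheta_n$.
\end{prop}

\Proof It suffices to consider generic $\lambda=z+1/z$. Put $L=n-2m$ and
\[
U_L=\det(\lambda I-T_L)=\frac{z^{L+1}-z^{-L-1}}{z-z^{-1}} .
\]
Taking the Schur complement of the middle block gives $\det(\lambda I-A)=U_L\det(\lambda I-M-X)$, where
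\[
X=\frac1{U_L}\begin{pmatrix}U_{L-1}&1\\1&U_{L-1}\end{pmatrix}
\]
is placed in rows and columns $m,m+1$. Note that $\det X=U_{L-2}/U_L$.

Let $R$ be the submatrix of $(\lambda I-M)^{-1}$ in these rows and columns, and let $D=\det(\lambda I-M)$. For any $2\times2$ matrix $X$ so placed,
\[
\det(\lambda I-M-X)=D\,\big(1-\tr(RX)+\det R\,\det X\big).
\]
Our $X$ therefore gives
\[
\det(\lambda I-A)=D\,(U_L-U_{L-1}\tr R+U_{L-2}\det R)+s(\lambda),
\]
while $X=z^{\pm1}I$ gives $D(1-z^{\pm1}\tr R+z^{\pm2}\det R)=z^{\mp2m}p(z^{\pm1})$. Together these yield
\[
(z-z^{-1})\det(\lambda I-A)=z^{n+1}p(1/z)-z^{-n-1}p(z)+(z-z^{-1})s(\lambda).
\]
Multiply by $z^n$. \QED

\section{Regular Roots of the Associated Polynomial}\label{sec:regular}

Except in Section \ref{sec:uniform}, $M$ is fixed and $n$ is large. Implied constants may depend on $M$, but not on $n$ or on the root considered.

Let $g_1(\theta),g_2(\theta)$ be the roots of $aw^2+bw+c$, so that
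\begin{equation}\label{eq:factor}
H=a\,(e^{in\theta}-g_1)(e^{in\theta}-g_2).
\end{equation}
Let $\Sigma$ be the set of real zeros of $ac\Delta$. Here and below, the factor $\Delta$ is omitted if $\Delta\equiv0$. Near $\tau\in\Sigma$ write $x=\theta-\tau$. By the quadratic formula, each $g_j$ is a meromorphic function of $\sqrt x$, and it is not identically zero.

\begin{defn}
Let $\mu_j(\tau)\in\frac12\mathbb Z$ be the order of $g_j$ at $\tau$, as a power of $x$. Call $\tau$ a \underline{branch point} if $\Delta$ has a zero of odd order there. Call $\tau$ \underline{singular for $j$} if it is a branch point or $\mu_j(\tau)\ne0$. Finally put $f(\tau)=\min\{\ord_\tau a,\ord_\tau b,\ord_\tau c\}$.
\end{defn}

At a branch point, changing the sign of $\sqrt x$ exchanges $g_1$ and $g_2$, so $\mu_1=\mu_2$. At any other point both are meromorphic in $x$. From $b=-a(g_1+g_2)$ and $c=ag_1g_2$ we obtain
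\begin{equation}\label{eq:f}
f(\tau)=\ord_\tau a+\min\{\mu_1(\tau),0\}+\min\{\mu_2(\tau),0\}.
\end{equation}

\begin{defn}
Fix $t^\circ\in(-2\pi,0)\setminus\Sigma$ and put $J=[t^\circ,t^\circ+2\pi]$. Choose the \underline{phases} $\Phi_j=-i\log g_j$ near $t^\circ$ and continue them along $J$, passing below $\tau$ if $\mu_j(\tau)<0$ and above $\tau$ otherwise. Put $t_k=2\pi k/n$. The set of \underline{labels} is
\[
\mathcal K_n=\big\{(j,k)\in\{1,2\}\times\mathbb Z:\ nt^\circ-\re\Phi_j(t^\circ)\le2\pi k<n(t^\circ+2\pi)-\re\Phi_j(t^\circ+2\pi)\big\}.
\]
\end{defn}

Both phases pass a branch point on the same side, so $e^{i\Phi_1}$ and $e^{i\Phi_2}$ remain the two roots of the quadratic. The $j$-th factor in (\ref{eq:factor}) vanishes exactly when, for some integer $k$,
\begin{equation}\label{eq:phase}
n\theta=2\pi k+\Phi_j(\theta).
\end{equation}
Near a point $\tau$ singular for $j$, with $\mu=\mu_j(\tau)$, we can write
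\begin{equation}\label{eq:local}
\Phi_j(\tau+x)=-i\mu\log\frac{x}{i\mu}+\phi(\sqrt x),
\end{equation}
where $\phi=\phi_{j,\tau}$ is analytic at $0$. The logarithm is the principal one, and its term is absent if $\mu=0$. For $\sqrt x$ we use a fixed branch, cut along the upward vertical ray if $\mu<0$ and along the downward ray otherwise. On the cut we take the limit from the right.

We need the following form of the Lambert function, known as the Wright $\omega$ function \cite{CJ}.

\begin{lem}\label{lem:omega}
For each $\zeta$ in $\mathcal U=\{|\im\zeta|<e^{\re\zeta}\}$, the equation $W+\log W=\zeta$ has a unique solution $W=\omega(\zeta)$ with $\re W>0$. The function $\omega$ is analytic, and $|\omega'|<1$.
\end{lem}

\Proof The derivative $1+1/W$ has positive real part on the right half-plane, so $W+\log W$ is injective there. It tends to infinity as $W\to0$ or $W\to\infty$. So every boundary point $\zeta$ of its image comes from some $W=iv\neq0$, and has $|\im\zeta|=|v|+\pi/2>e^{\re\zeta}$. The set $\mathcal U$ is connected, contains the image point $1$, and misses this boundary. Hence it lies in the image. Finally, $\omega'=\omega/(1+\omega)$. \QED

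We now fix some constants. Choose $r_0>0$ so that the closed discs of radius $r_0$ about the points of $\Sigma$ are disjoint and contain neither $t^\circ$ nor any further zero of $ac\Delta$. Then each $\phi(y)$ is analytic for $|y|^2\le r_0$. Let $K$ bound all the $|\phi|$ there. Choose $0<r\le r_0/16$ such that
\begin{equation}\label{eq:r}
4r<|\mu|e^{-K/|\mu|}\qquad\text{for every nonzero }\mu=\mu_j(\tau).
\end{equation}
Choose $0<\delta\le r/4$ such that $ac\Delta$ has only real zeros in $|\im\theta|\le2\delta$.

\begin{defn}\label{def:approx}
Call $(j,k)$ \underline{ordinary} if $t_k$ is at distance at least $r$ from every point singular for $j$. Its \underline{approximate root} is then
\[
\theta^*_{j,k}=t_k+\Phi_j(t_k)/n .
\]
Otherwise $\xi=t_k-\tau$ satisfies $|\xi|<r$ for one such point $\tau$. With $\mu$ and $\phi$ as in (\ref{eq:local}), put
\[
X_0(v)=v,\qquad X_\mu(v)=\frac{i\mu}{n}\,\omega\Big(\log n+\frac{nv}{i\mu}\Big)\quad(\mu\ne0),
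\]
\[
x_0=0,\qquad x_{l+1}=X_\mu\big(\xi+\phi(\sqrt{x_l})/n\big),\qquad \theta^*_{j,k}=\tau+x_2 .
\]
\end{defn}

Three lemmas treat the three kinds of label.

\begin{lem}\label{lem:ordinary}
Let $(j,k)$ be ordinary, with $\dist(t_k,J)\le\delta$. For large $n$, (\ref{eq:phase}) has exactly one solution $\theta_{j,k}$ in $|\theta-t_k|\le\delta$, and it is simple. The $l$-th iterate of $\theta\mapsto t_k+\Phi_j(\theta)/n$, started at $t_k$, differs from it by $O(n^{-l-1})$.
\end{lem}

\Proof On these discs $\Phi_j$ is analytic, and $\Phi_j,\Phi_j'$ are uniformly bounded. So the map is a contraction of the disc with ratio $O(1/n)$, and its fixed point is $t_k+O(1/n)$. Also $n-\Phi_j'\ne0$. \QED

\begin{lem}\label{lem:lambert}
Let $\mu=\mu_j(\tau)\ne0$, let $\xi=t_k-\tau$ satisfy $|\xi|\le3r$, and put $\sigma=|\xi|+(\log n)/n$. For large $n$, (\ref{eq:phase}) has a simple solution $\theta_{j,k}=\tau+x$ with
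\begin{equation}\label{eq:height}
\re x=\xi+O(1/n),\qquad \im x=\frac\mu n\log\frac1\sigma+O(1/n).
\end{equation}
For each $l\ge2$ we have $x=x_l+O(n^{-1-l/2})$. Every zero of $e^{in\theta}-g_j$ in $0<|\theta-\tau|\le2r$ is one of these solutions.
\end{lem}

\Proof In the half-disc $|x|\le r_0$, $\im x/\mu>0$, put $W=nx/(i\mu)$. Then $\re W>0$, and by (\ref{eq:local}) the equation (\ref{eq:phase}) reads
\begin{equation}\label{eq:W}
W+\log W=\log n+\frac{n\xi+\beta}{i\mu},\qquad \beta=\phi(\sqrt x).
\end{equation}
First regard $\beta$ as a free parameter with $|\beta|\le K$. By (\ref{eq:r}), the right side of the first equation lies in $\mathcal U$ for large $n$. So that equation has the unique solution $x(\beta)=X_\mu(\xi+\beta/n)$, and $|x'(\beta)|\le1/n$.

Its imaginary part gives $\im W=-n\xi/\mu+O(1)$. Its real part gives $\re W+\log|W|=\log n+O(1)$. This forces $|W|\ge\frac12\log n$, and then $0<\re W\le\log n+O(1)$. It follows that $|x(\beta)|$ is comparable to $\sigma$, that $|x(\beta)|\le4r$, and that $x(\beta)$ satisfies (\ref{eq:height}).

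Thus $\beta\mapsto\phi(\sqrt{x(\beta)})$ maps the disc $|\beta|\le K$ into itself, with derivative $O(1/(n\sqrt\sigma))=O(n^{-1/2})$. Its unique fixed point $\beta_\infty$ gives the unique solution of (\ref{eq:W}) in the half-disc. This solution is simple, because $\Phi_j'=O(1/\sigma)=o(n)$ there.

Let $\beta_l$ be the iterates of $\beta_0=\phi(0)$, so that $x_{l+1}=x(\beta_l)$. We have $\beta_0-\beta_\infty=O(\sqrt\sigma)$, and therefore $\beta_1-\beta_\infty=O(1/n)$. Each further step gains a factor $O(n^{-1/2})$. Since $|x'(\beta)|\le1/n$, the estimate for $x_l$ follows.

Finally, suppose that $e^{in\theta}=g_j(\theta)$ with $0<|x|\le2r$, possibly on the cut. Comparing moduli and using (\ref{eq:r}),
\[
\frac{n\im x}{\mu}=\log\Big|\frac\mu x\Big|+\frac{\im\phi(\sqrt x)}{\mu}>0 .
\]
So $x$ lies in the half-disc and solves (\ref{eq:phase}) for some $k$. As $\re\Phi_j$ is bounded there, $\xi=\re x+O(1/n)$, and so $|\xi|\le3r$. \QED

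Next let $\tau$ be a branch point with $\mu_1=\mu_2=0$, and write $\phi=\phi_{1,\tau}$. Then $\phi_{2,\tau}(y)=\phi(-y)+2\pi\ell$ for some integer $\ell$. The labels $(1,k)$ and $(2,k-\ell)$ have the same $x_1=\xi+\phi(0)/n$, where $\xi=t_k-\tau$. Their values of $x_2$ are $\xi+\phi(\pm\sqrt{x_1})/n$. The corresponding roots may collide, so we treat them together.

\begin{lem}\label{lem:branch}
In this situation, let $|\xi|\le3r$ and let $n$ be large. The equation
\begin{equation}\label{eq:pair}
y^2=\xi+\phi(y)/n
\end{equation}
has exactly two solutions $y_\pm$ in $|y|^2\le r_0/2$, counted with multiplicity. They are
\begin{equation}\label{eq:morse}
y_\pm=Y\Big(\pm\sqrt{x_1-\kappa(1/n)},\ 1/n\Big),
\end{equation}
where $Y$ and $\kappa$ are analytic and depend only on $\phi$. With the signs suitably assigned,
\[
y_\pm^2=\xi+\phi(\pm\sqrt{x_1})/n+O(n^{-2}).
\]
Put $\theta_{1,k}=\tau+y_+^2$ and $\theta_{2,k-\ell}=\tau+y_-^2$. If $|\xi|\ge r/2$, each solves (\ref{eq:phase}) with its own label. In $|\theta-\tau|\le2r$, the zeros of $H/a$, with multiplicity, are exactly those of these points that lie there.
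\end{lem}

\Proof Put $P(y,\epsilon)=y^2-\epsilon(\phi(y)-\phi(0))$, so that (\ref{eq:pair}) is $P(y,1/n)=x_1$. By the implicit function theorem, $P(\cdot,\epsilon)$ has a critical point $y_c(\epsilon)=O(\epsilon)$, with critical value $\kappa(\epsilon)=O(\epsilon^2)$. Both are analytic in $\epsilon$. Taylor's formula gives $P=\kappa+(y-y_c)^2V$, with $V$ analytic and $V=1+O(\epsilon)$.

For small $\epsilon$, the map $u=(y-y_c)\sqrt V=y+O(\epsilon)$ is injective on $|y|^2\le r_0/2$. Its inverse $Y(u,\epsilon)=u+O(\epsilon)$ is analytic for $|u|^2\le r_0/4$. The equation becomes $u^2=x_1-\kappa$, which proves (\ref{eq:morse}).

The product of the two numbers $\sqrt{x_1}\pm\sqrt{x_1-\kappa}$ is $\kappa$, so one of them is $O(1/n)$. We may therefore assign the signs so that $y_\pm=\pm\sqrt{x_1}+O(1/n)$. Inserting this in the right side of (\ref{eq:pair}) gives the estimate. If $|\xi|\ge r/2$, then $x_1$ is far from the cut, so $\sqrt{y_\pm^2}=\pm y_\pm$. Then (\ref{eq:pair}) is (\ref{eq:phase}) for the respective labels.

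Finally, $(H/a)(\tau+y^2)=E(y)E(-y)$ with $E(y)=e^{in(\tau+y^2)}-e^{i\phi(y)}$. So a zero $y$ of $E$ of multiplicity $d$ contributes $d$ to the order of $H/a$ at $\tau+y^2$. This holds for $y=0$ too. The zeros of $E$ in $|y|^2\le2r$ are, with multiplicity, the solutions of (\ref{eq:pair}) there as $k$ varies. For these, $\xi=y^2+O(1/n)$, so $|\xi|\le3r$. \QED

\begin{theo}\label{thm:regular}
For large $n$, the roots of $H$ with $|\im\theta|\le\delta$, taken modulo $2\pi$ and with multiplicity, are the points
\[
\theta_{j,k}=\theta^*_{j,k}+O(n^{-2}),\qquad (j,k)\in\mathcal K_n,
\]
together with $f(\tau)$ copies of each $\tau\in\Sigma\cap J$. We call these the \underline{regular roots}.
\end{theo}

\Proof Suppose an ordinary label is also covered by Lemma \ref{lem:lambert} or \ref{lem:branch}. The root constructed there solves (\ref{eq:phase}) and is $t_k+O(1/n)$, so it is the root of Lemma \ref{lem:ordinary}. Hence $\theta_{j,k}$ is well defined, and the three lemmas give the estimate.

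Consider a zero of the $j$-th factor of (\ref{eq:factor}) with $\re\theta\in J$ and $|\im\theta|\le\delta$. If it is within $2r$ of a point singular for $j$, then Lemma \ref{lem:lambert} or \ref{lem:branch} accounts for it. Elsewhere $\Phi_j$ is bounded. So the zero solves (\ref{eq:phase}) for a unique $k$, with $\theta=t_k+O(1/n)$, and Lemma \ref{lem:ordinary} accounts for it. Off $\Sigma$ we have $a\ne0$ in the strip, so this gives all the roots of $H$ there.

At $\tau\in\Sigma$, a factor with $\mu_j\ne0$ has order $\min\{\mu_j,0\}$. By (\ref{eq:f}), $\ord_\tau H$ is therefore $f(\tau)$ plus the orders of the factors with $\mu_j=0$. These orders add up to the number of labels with $\theta_{j,k}=\tau$.

It remains to check the ends of $J$. Near $t^\circ$ we have $\Phi_{j'}(\theta+2\pi)=\Phi_j(\theta)+2\pi w_j$, for a permutation $j\mapsto j'$ and integers $w_j$. So $\theta_{j,k}+2\pi=\theta_{j',k'}$ with $k'=k+n-w_j$. The pair $(j,k)$ satisfies the first inequality defining $\mathcal K_n$ exactly when $(j',k')$ violates the second. Thus exactly one of the two is in $\mathcal K_n$. \QED

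\Remark The roots can be found up to $O(n^{-N})$ for any fixed $N$. In Lemmas \ref{lem:ordinary} and \ref{lem:lambert}, take at most $2N$ steps of the iteration. In Lemma \ref{lem:branch}, truncate the power series in $\epsilon$ of $Y$ at order $N$, and that of $\kappa$ at order $2N$. This changes the unordered pair (\ref{eq:morse}) by $O(n^{-N})$.

\section{Special Roots of the Associated Polynomial}\label{sec:special}

The roots with $|\im\theta|>\delta$ will be called \emph{special}. They are found as in \cite[Section 4]{VHB}.

\begin{theo}\label{thm:special}
Let $z_0$ be a zero of $p$ of multiplicity $d$ with $|z_0|<1$. For large $n$, $H$ has $d$ roots with $e^{i\theta}=z_0+O(|z_0|^{n/d})$. If $s\equiv0$, the error is $O(|z_0|^{2n/d})$. As $z_0$ varies, these roots and their negatives are all the special roots.
\end{theo}

\Proof For $|z|\le1$, the polynomial $zH$ satisfies
\[
zH+p(z)=z^{2n+2}p(1/z)+z^n(z^2-1)s(z+1/z)=O(|z|^{n-2m}).
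\]
By the choice of $\delta$, $p$ has no zero in $e^{-\delta}\le|z|<1$. By Rouch\'e's theorem, $zH$ and $p$ have equally many zeros in $|z|<e^{-\delta}$ for large $n$.

On the circle $|z-z_0|=C|z_0|^{n/d}$ we have $|z|^n\le2|z_0|^n$ for large $n$, while $|p|$ is at least a fixed multiple of $C^d|z_0|^n$. For $C$ large enough, Rouch\'e's theorem puts $d$ zeros inside this circle. If $s\equiv0$, the bound on $zH+p$ is $O(|z|^{2n-4m})$, and we use the radius $C|z_0|^{2n/d}$. The roots with $\im\theta<-\delta$ follow from the symmetry in Proposition \ref{prop:char}. \QED

\section{Eigenvalues of $A$}\label{sec:main}

Proposition \ref{prop:char}, Theorem \ref{thm:regular} with the remark after it, and Theorem \ref{thm:special} together give the main result.

\begin{theo}\label{thm:main}
Fix $m\ge1$ and any $M\in\mathbb C^{2m\times2m}$. Let $Q\le4m-2$ be the number of zeros of $p$ in the open unit disc, with multiplicity. For all sufficiently large $n$, the spectrum of $A$, with algebraic multiplicity, consists of $Q$ \underline{special} and $n-Q$ \underline{regular} eigenvalues.

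i: A zero $z_0$ of multiplicity $d$ in the open unit disc gives $d$ special eigenvalues
\[
z_0+z_0^{-1}+O(|z_0|^{n/d}).
\]
If $s\equiv0$, the error is $O(|z_0|^{2n/d})$.

ii: Form the list of the numbers
\[
2\cos\theta_{j,k}=2\cos\theta^*_{j,k}+O(n^{-2}),\qquad (j,k)\in\mathcal K_n,
\]
with $\theta^*_{j,k}$ as in Definition \ref{def:approx}, and add $f(\tau)$ copies of $2\cos\tau$ for each $\tau\in\Sigma\cap J$. This list consists of every regular eigenvalue taken twice, one extra $2$, and one extra $-2$. For any fixed $N$, the approximations can be refined so that the error is $O(n^{-N})$.
\end{theo}

In particular, zeros of $p$ on the unit circle never create special eigenvalues. They can, however, pull regular eigenvalues away from $[-2,2]$.

\begin{cory}\label{cor:dist}
Let $\mu_*=\max_{j,\tau}|\mu_j(\tau)\sin\tau|$, with $\mu_*=0$ if $\Sigma$ is empty. The largest distance from a regular eigenvalue to $[-2,2]$ is
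\[
2\mu_*\,\frac{\log n-\log\log n}{n}+O(1/n).
\]
\end{cory}

\Proof For $\theta=t+i\eta$ with $\eta$ small, the distance from $2\cos\theta$ to $[-2,2]$ is $2|\eta\sin t|+O(\eta^2)$. Only the roots of Lemma \ref{lem:lambert} can fail to have $\eta=O(1/n)$. For them $|\sin t|=|\sin\tau|+O(\sigma)$, and $\sigma\log(1/\sigma)$ is bounded. By (\ref{eq:height}), the distance is
\[
\frac{2|\mu\sin\tau|}{n}\log\frac1\sigma+O(1/n).
\]
The least value of $\sigma$ is $(\log n+O(1))/n$. \QED

\Remark Replace the first diagonal entry of $T_n$ by $i$. Then $p(z)=1-iz$, $Q=0$ and $\mu_*=\frac12$. So every eigenvalue is within $(\log n-\log\log n+O(1))/n$ of the real axis. The formula of \cite[Corollary 5.1]{VHB}, evaluated at a phase root within $O(1/n)$ of $\pi/2$, has imaginary part at least $(\log n-O(1))/n$. It misses the spectrum by at least $(\log\log n-O(1))/n$, so its hypothesis cannot simply be deleted.

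\section{Estimates Uniform in the Boundary Conditions}\label{sec:uniform}

We now let $m$, $n>2m$ and $M$ be arbitrary, with no bound on the entries of $M$. Unless stated otherwise, all constants in this section are absolute. Write $\|t\|=\dist(t,2\pi\mathbb Z)$.

\begin{defn}
Let $Z$ consist of $0$ and the complex zeros modulo $2\pi$, with multiplicity, of those among $a,b,c,\Delta$ that are not identically zero. Put
\[
\Lambda(t)=m+\sum_{\zeta\in Z}\frac1{\|t-\re\zeta\|},\qquad G=\{t\in\mathbb R:\Lambda(t)<n/100\}.
\]
\end{defn}

The degree bounds in Section \ref{sec:H} give $|Z|\le20m$. As $\Lambda$ is convex between its poles, $G$ has at most $20m$ components modulo $2\pi$. Let $\mathcal I$ be one of them. The closed vertical strip over $\mathcal I$ misses $Z$, so $g_j$ and $\Phi_j=-i\log g_j$ can be chosen analytic on it.

\begin{lem}\label{lem:deriv}
On this strip, $|\Phi_j'(\theta)|\le11\Lambda(\re\theta)$.
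\end{lem}

\Proof Each nonzero $h\in\{a,b,c,\Delta\}$ is a constant times $z^l\prod(z-e^{i\zeta})$, with $|l|\le4m$. We have
\begin{equation}\label{eq:angle}
|1-\varrho e^{i\alpha}|\ge\|\alpha\|/\pi\qquad(\varrho\ge0,\ \alpha\in\mathbb R),
\end{equation}
and so $|h'/h|\le4\Lambda$. Since $g_1g_2=c/a$, it follows that $|\Phi_1'+\Phi_2'|\le8\Lambda$.

If $b\equiv0$ or $\Delta\equiv0$, then $\Phi_1'=\Phi_2'$ and we are done. Otherwise put $v=g_1/g_2$. Then $b^2/(ac)=(v+1)^2/v$ and $\Delta/(ac)=(v-1)^2/v$. Multiplying the logarithmic derivatives of these two identities gives
\[
\Big(\frac{v'}v\Big)^2=\Big(\frac{2b'}b-\frac{a'}a-\frac{c'}c\Big)\Big(\frac{\Delta'}\Delta-\frac{a'}a-\frac{c'}c\Big).
\]
So $|\Phi_1'-\Phi_2'|\le\sqrt{16\cdot12}\,\Lambda\le14\Lambda$. \QED

\begin{theo}\label{thm:uniform}
There is an absolute constant $C$ such that the following hold for all $m\ge1$, $n>2m$ and $M$.

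i: At most $Cm\min\{m,\log n\}$ of the $2n+2$ roots of $H$ have real part outside $G$.

ii: Let $\mathcal I$ be a component of $G$. For $t\in\mathcal I$ and $j=1,2$, there is a unique point $\gamma=\gamma_j(t)$ with $\re\gamma=t$ and $|e^{in\gamma}|=|g_j(\gamma)|$. The roots of $H$ over $\mathcal I$, with multiplicity, are the points $\gamma_j(t)$ at which the increasing function $nt-\re\Phi_j(\gamma_j(t))$ lies in $2\pi\mathbb Z$. If $\theta$ is such a root on $\gamma_j$, and $t\in\mathcal I$ is any point with $|t-\re\theta|\le2/n$, then
\begin{equation}\label{eq:uniform}
\Big|\theta-\gamma-\frac1n\Arg\big(g_j(\gamma)e^{-in\gamma}\big)\Big|\le\frac{C\Lambda(t)}{n^2},\qquad\gamma=\gamma_j(t).
\end{equation}
Consecutive roots $\theta,\theta'$ on $\gamma_j$ satisfy $|\theta'-\theta-2\pi/n|\le C\Lambda(\re\theta)/n^2$.

iii: There is a number $\eta_0\ge0$, which is zero if $s\equiv0$, such that every root with real part in $G$ satisfies
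\[
\big|\,|\im\theta|-\eta_0\big|\le Cm(\log n)/n .
\]
\end{theo}

\Proof We start with part ii. Put $F(\theta)=\theta-\Phi_j(\theta)/n$. By Lemma \ref{lem:deriv}, $|F'-1|\le11\Lambda/n<1/9$ on the strip. The $j$-th factor of (\ref{eq:factor}) vanishes when $nF\in2\pi\mathbb Z$, and its zeros are simple. The equation for $\gamma$ is $\im F=0$.

On a vertical line, $\im F$ increases with slope at least $8/9$. So $\gamma_j(t)=t+i\eta(t)$ exists and is unique. Implicit differentiation gives $\eta'=-\im F'/\re F'$, so $|\eta'|\le1/8$ and
\begin{equation}\label{eq:speed}
\frac d{dt}F(\gamma_j(t))=\frac{|F'|^2}{\re F'}\ge1-\frac{11\Lambda(t)}n>0 .
\end{equation}
This proves the description of the roots.

For $\theta$ and $\gamma$ as in (\ref{eq:uniform}), we have $|\theta-\gamma|\le2.1/n$, and so $n|F(\theta)-F(\gamma)|<\pi$. Hence $\Arg(g_j(\gamma)e^{-in\gamma})=n(F(\theta)-F(\gamma))$. The left side of (\ref{eq:uniform}) is therefore $\big|\int_\gamma^\theta(F'-1)\big|$. A point of $G$ is farther than $100/n$ from the poles of $\Lambda$, so $\Lambda$ grows by at most a factor $10/9$ within distance $10/n$ of it. This gives (\ref{eq:uniform}). For consecutive roots, $F(\theta')-F(\theta)=2\pi/n$. So $|\theta'-\theta|<10/n$, and the same integral gives the spacing.

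Next we prove part i. Let $V_{\mathcal I,j}$ be the increment of $\re\Phi_j(\gamma_j(t))$ over $\mathcal I$. By part ii, the curve $\gamma_j$ carries at least $(n|\mathcal I|-V_{\mathcal I,j})/(2\pi)-1$ roots. Let $B=[0,2\pi]\setminus G$. The number of remaining roots is at most
\begin{equation}\label{eq:count}
2+40m+\frac n\pi|B|+\frac1{2\pi}\sum_{\mathcal I,j}V_{\mathcal I,j}.
\end{equation}
By (\ref{eq:speed}), $V_{\mathcal I,j}\le11\int_{\mathcal I}\Lambda$. So (\ref{eq:count}) is at most a constant times
\[
m+\int_0^{2\pi}\min\{\Lambda(t),n\}\,dt=O(m\log n).
\]

For the bound $O(m^2)$ we may assume $m<n/200$, as otherwise there are only $O(m)$ roots. Each point of $B$ is then within $4000m/n$ of a pole of $\Lambda$, so $n|B|=O(m^2)$. It suffices to show that $V_{\mathcal I,j}=O(m)$.

Join the ends of $\gamma_j$ by one horizontal and one vertical segment in the closed strip. On each segment, $\re\Phi_j$ is a continuous argument of $g_j$. For real $\alpha$, consider the quadratic $ae^{2i\alpha}w^2+be^{i\alpha}w+c$ and the quadratic with conjugate coefficients. Their resultant is
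\[
|a|^4\prod_{j,l\in\{1,2\}}\big(e^{-i\alpha}g_j-e^{i\alpha}\overline{g_l}\big).
\]
Choose $\alpha$ so that it is nonzero at one point of the segment. Along the segment it is a Laurent polynomial of degree $O(m)$ in $e^{i\re\theta}$ or in $e^{\im\theta}$, so it has $O(m)$ zeros. It vanishes wherever $e^{-i\alpha}g_j$ is real. Between consecutive zeros the argument of $g_j$ thus changes by at most $\pi$, and $V_{\mathcal I,j}=O(m)$.

Finally we prove part iii. We may assume that $G$ is not empty, so that $m<n/100$. The roots and $G$ are symmetric under negation, so we may also assume $\eta=\im\theta\ge0$. For nonzero $h\in\{a,b,c\}$, let $N_h(\eta)$ be the mean of $\log|h|$ over a period of the line $\im\theta=\eta$. It is obtained by replacing each factor $|z-e^{i\zeta}|$ of $|h|$ by $\max\{|z|,|e^{i\zeta}|\}$. So $N_h$ has Lipschitz constant at most $4m$. By (\ref{eq:angle}), $\log|h(\theta)|=N_h(\eta)+O(m\log n)$ when $\re\theta\in G$.

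Up to this error, the logarithms of the moduli of the three terms of $H$ are
\[
N_a(\eta)-2n\eta,\qquad N_b(\eta)-n\eta,\qquad N_c(\eta).
\]
Since $N_a(\eta)=N_c(-\eta)$, the third exceeds the first by at least $n\eta$. The third minus the second increases with slope at least $n/2$. Let $\eta_0$ be the least $\eta\ge0$ at which this difference is nonnegative, and let $\eta_0=0$ if $b\equiv0$. Take $C$ large. If $\eta>\eta_0+Cm(\log n)/n$, the third term of $H$ is larger in modulus than the sum of the others. If $0\le\eta<\eta_0-Cm(\log n)/n$, the same is true of the second term. In neither case is $\theta$ a root. \QED

\Remark The height of $\gamma_j(t)$ is the fixed point of the real map $\eta\mapsto-\frac1n\log|g_j(t+i\eta)|$, a contraction of $\mathbb R$ with ratio at most $1/9$. So (\ref{eq:uniform}) locates the roots over $G$ from a grid of values of $t$. Part iii confines the corresponding eigenvalues between two ellipses with foci $\pm2$.

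\Remark The bound in part i is optimal up to the factor $\min\{m,\log n\}$. Indeed, if $M$ is diagonal, then $s\equiv0$ and $2m-2$ of its entries are eigenvalues of $A$. When these are large they violate the bound in part iii, so they must be exceptional.

\medskip
For uncoupled ends, the number of distant eigenvalues has a sharper uniform bound.

\begin{prop}\label{prop:four}
For each $d\ge1$ there are $n_d$ and $C_d$, depending only on $d$, with the following property. If $s\equiv0$, $\deg p\le d$ and $n\ge n_d$, then at most $d$ eigenvalues of $A$ are farther than $(d\log n+C_d)/n$ from $[-2,2]$.
\end{prop}

\Proof Let $z_1,\dots,z_{d'}$ be the zeros of $p$, and put $\eta_1=(d\log(12dn)+1)/(2n)$. Choose $\varrho\in[e^{-\eta_1}-1/n,\,e^{-\eta_1}]$ at distance at least $1/(4dn)$ from every $|z_l|$. For $|z|=\varrho$ and $n$ large in terms of $d$,
\[
\Big|\frac{p(z)}{z^{d'}p(1/z)}\Big|=\prod_l\frac{|z-z_l|}{|1-z_lz|}\ge\prod_l\frac{\big|\varrho-|z_l|\big|}{1+|z_l|}\ge(12dn)^{-d}>\varrho^{\,2n+2-d'} .
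\]
By Rouch\'e's theorem, $zH=z^{2n+2}p(1/z)-p(z)$ has at most $d$ zeros in $|z|<\varrho$. All other eigenvalues are $2\cos\theta$ with $|\im\theta|\le\eta_1+2/n$. \QED

For the matrices of \cite{VHB} we can take $d=4$, whatever the four parameters are. The coefficient $4$ of $\log n$ is then best possible. For $b_0=c_0=-2i$ and $b_1=c_{-1}=-1$ we get $p(z)=(1-iz)^4$ and $\mu_*=2$. By (\ref{eq:height}), an unbounded number of eigenvalues lie at distance $(4+o(1))(\log n)/n$ from $[-2,2]$.

\section{Applications}\label{sec:app}
\subsection*{Periodic Boundary Conditions}

Fix $M$ again. List the eigenvalues $\nu_1,\nu_2,\dots$ of the Laplacian $A-2I$ by decreasing real part. For periodic boundary conditions they are
\[
\nu_l^{\rm per}=2\cos\big(2\pi\lfloor l/2\rfloor/n\big)-2 .
\]
It is shown in \cite[Section 7]{VHB} that a special eigenvalue can make the leading $\nu_l$ very different from these. That paper asks for which boundary conditions the two are close. The leading periodic eigenvalues have size $O(n^{-2})$, so ``close'' has two natural meanings. We settle both, using the following conditions.
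\begin{itemize}
\item[(P1)] $\re(z_0+1/z_0)<2$ for every zero $z_0$ of $p$ in the open unit disc.
\item[(P2)] $\ord_0b\ge\ord_0a$, where $\ord_0b=\infty$ if $b\equiv0$.
\end{itemize}

\begin{theo}\label{thm:periodic}
Let $M$ be fixed.

i: $\nu_l-\nu_l^{\rm per}=O(n^{-2})$ for every fixed $l$ if and only if (P1) and (P2) hold.

ii: $\nu_l-\nu_l^{\rm per}=o(n^{-2})$ for every fixed $l$ if and only if (P1) holds, $p(1)=0$, and $p'(1)=s(2)\ne0$.
\end{theo}

\Proof Let $q=\ord_0a=\ord_0c$. If (P2) fails, the orders of $g_1,g_2$ at $0$ are $\pm\mu$, where $\mu=q-\ord_0b>0$. By (\ref{eq:height}) with $\tau=\xi=0$, there is a root with $\re\theta=O(1/n)$ and $\im\theta\sim\mu(\log n)/n$. Hence
\begin{equation}\label{eq:logmode}
\re\nu_1\ge(1+o(1))\,\mu^2(\log n)^2/n^2,
\end{equation}
and both estimates fail.

Now assume (P2). Then $g_1$ and $g_2$ have order zero at $0$, so the regular roots near $0$ have $\im\theta=O(1/n)$. All regular roots have $\im\theta=o(1)$, and $\nu=2\cos\theta-2$ has real part $2\cos(\re\theta)\cosh(\im\theta)-2$. So, for a regular eigenvalue, a lower bound on $n^2\re\nu$ forces $n\theta$ to be bounded, when $\theta$ is taken with $|\re\theta|\le\pi$.

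Write $a=\alpha\theta^q+\cdots$ and $b=\beta\theta^q+\cdots$. Here $\alpha\ne0$, and $\beta=0$ if $q$ is even. Put $\theta=u/n$ in Proposition \ref{prop:char}. Then $n^{q-1}\det(2\cos(u/n)I-A)$ converges, locally uniformly in $u$, to a nonzero multiple of
\[
E(u)=\begin{cases}u^{q-1}\sin u,& q\text{ even},\\ u^{q-1}\big(\cos u+\beta/(2\alpha)\big),& q\text{ odd}.\end{cases}
\]
By Hurwitz's theorem, the numbers $n^2\nu$ that stay bounded converge, with multiplicity, to the numbers $-u^2$, one for each pair $\pm u$ of zeros of $E$. There are infinitely many such numbers, and their real parts tend to $-\infty$.

If (P1) holds, the special eigenvalues of $A-2I$ have real parts below a negative constant. So each $n^2\nu_l$ is bounded. If (P1) fails, one of them has real part at least $-n^{-2}$ and stays away from $0$. Only boundedly many eigenvalues have real part at least $-n^{-2}$, so this one is among the first $L$, for a fixed $L$. This proves part i.

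Under (P1) and (P2), the estimate in part ii holds exactly when $E$ has the same zeros, with multiplicity, as $1-\cos u$. This means $q=1$ and $\beta=-2\alpha$. Now $q=1$ is equivalent to $p(1)=0\ne p'(1)$. In that case $\alpha=-ip'(1)$ and $\beta=2is(2)$, and (P2) is automatic because $b(0)=0$. \QED

For the matrices of \cite{VHB} we have $s\equiv0$. So (P1) alone characterizes agreement up to $O(n^{-2})$, and agreement up to $o(n^{-2})$ never occurs. With coupled ends, agreement can fail without any special eigenvalue. For $m=1$ and $M=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ we get $p(z)=(1-z)^2$ and $s=-1$. Thus $Q=0$, but (\ref{eq:logmode}) holds with $\mu=1$.

\section{Appendix 1: Other Constant Diagonals}

Let $B$ have diagonal $d$, subdiagonal $\alpha$ and superdiagonal $\beta$, with $\alpha\beta\ne0$, except for arbitrary $m\times m$ blocks in its four corners. As in \cite{VHB}, we conjugate by a diagonal matrix. Choose $q$ with $q^2=\alpha\beta$, and put $\rho=\alpha/q$ and $D=\operatorname{diag}(\rho,\rho^2,\dots,\rho^n)$. Since $(D^{-1}BD)_{jk}=\rho^{k-j}B_{jk}$, the matrix
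\[
A=q^{-1}(D^{-1}BD-dI)
\]
has the form (\ref{eq:A}). The eigenvalues of $B$ are $q\lambda+d$, where $\lambda$ runs over those of $A$.

If the corner blocks of $B$ are fixed, then $M_{11}$ and $M_{22}$ do not depend on $n$, while $M_{12}$ and $M_{21}$ are fixed matrices multiplied by $\rho^{n}$ and $\rho^{-n}$. Theorem \ref{thm:uniform} applies to every such $B$. Theorem \ref{thm:main} applies when the two coupling blocks vanish. It also applies when $\rho$ is a root of unity, separately on each residue class of $n$ modulo the order of $\rho$.

\end{document}
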